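# Nearly Time-Optimal and Robust Multivariable Sliding Mode Control Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to bring $\dot\sigma=Bu+f$ to the origin when $B$ lies in a polytope and the control and disturbance are bounded in norm. Geromel, Hsu and Nunes bounded this time from above, through Linear Matrix Inequalities (LMIs), for Variable Structure Control (VSC) and Unit Vector Control (UVC). By changing the nonlinearity of the feedback, we obtain memoryless laws that come arbitrarily close to the true minimum. If $B$ is square and constant, and an LMI implied by theirs is feasible, one explicit law is within a factor $1+\varepsilon$ of the best controller that knows $B$. This holds simultaneously for all $B$ in the polytope and all initial states, provided that the initial distance times the Lipschitz constant of $f$ is below a prescribed bound. A second law needs no LMI, allows rectangular $B$, and is within $1+\varepsilon$ of the best worst-case time whenever robust reaching is possible at all. Both laws have relay versions, in general with more relays than states.

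## I. Introduction

The starting point of this work is the paper [1] by Geromel, Hsu and Nunes on the minimum reaching time problem for uncertain multivariable systems. Its two theorems give sufficient conditions for finite-time stability, with reaching time estimates, for the laws $u=K\,{\rm sign}(\sigma)$ and $u=K\sigma/\|\sigma\|$. The first uses the diagonal Lyapunov function of [2], and the second a quadratic one.

Related LMI designs appear in [3] and, for saturating actuators, in [4]. Sum-of-squares methods [5], [6] certify convergence or its rate for a given closed loop. These works do not compare the time obtained with the best that a control of the same amplitude could achieve. We make that comparison and close the gap up to an arbitrarily small relative error.

- **Each plant separately (Theorem 1).** Under the hypothesis of either theorem of [1], with the same gain and amplitude, one law is nearly time-optimal for every constant square $B$ in the polytope, although $B$ is unknown. The relative error is $O((1+\ell\|\sigma_0\|)/k)$, where $\ell$ is the Lipschitz constant of the disturbance and the law has slope $O(k)$. The order $1/k$ is best possible in general. For rectangular $B$, optimality is relative to controls in the range of the gain.
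- **The worst plant (Theorem 2).** Under a necessary and sufficient condition, one law nearly attains the best worst-case time from every initial state, for measurable disturbances and time-varying $B$.
- **Relay laws (Theorem 3).** Both conclusions hold for laws $u=K\,{\rm sign}(S\sigma)$ with finitely many relays.

The nonlinearities differ from those of [1], and Section V shows that Theorem 1 requires such a change. Our Lyapunov function is uniformly close to $\|\sigma\|$ but has finely corrugated level sets, which hold each trajectory near its initial ray. For a square plant, moving along that ray at full control amplitude is optimal.

Several ingredients are classical. The worst-case value is a Hopf-type formula for a differential game with simple motions [7], [8], and the pointwise min-max choice of control follows Gutman [9]. Trapping by small steep oscillations is known for gradient flows with wiggly energies [10], and bounding path length through an angle condition is standard for descent methods [11]. The relay approximation rests on the hemispherical transform [12]. To our knowledge, the use of corrugation to obtain time-optimality, and the simultaneous optimality in Theorem 1, are new.

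Section II formulates the problem and gives the lower bound. Sections III and IV treat UVC and VSC. Section V contains examples, and Section VI lists open questions.

### Notation

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|\cdot\|_r$ is the $r$-norm. We set $\mathbb K=\{1,\dots,N\}$ and $s_{\min}(B)=\min_{\|p\|=1}\|B^Tp\|$. The map ${\rm Sign}$ is the componentwise sign with ${\rm Sign}(0)=[-1,1]$. Solutions are those of Filippov [13], and every bound applies to all of them. For nonzero states, $x=\sigma/\|\sigma\|$ and $x_0=\sigma_0/\|\sigma_0\|$. All feedback laws are set to zero at the origin.

## II. Problem Statement

The plant is
$$\dot\sigma=Bu+f(t),\qquad \sigma(0)=\sigma_0\in\mathbb R^n,\tag{1}$$
where $B\in\mathbb B={\rm co}\{B_i\}_{i\in\mathbb K}\subset\mathbb R^{n\times m}$ and $n\le m$. Unless stated otherwise, $B$ is constant. Admissible disturbances and controls are measurable and satisfy
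$$\|f(t)\|\le\delta,\qquad \|u(t)\|\le\alpha,$$
with $\delta\ge0$ and $\alpha>0$. The speed is thus at most $M=\alpha\max_i\|B_i\|+\delta$. The reaching time is denoted by $T_r(\sigma_0)$.

Define $H_B(p)=\alpha\|B^Tp\|-\delta\|p\|$ and, when $\alpha s_{\min}(B)>\delta$,
$$T_B(\sigma)=\max_{p\neq0}\frac{p^T\sigma}{H_B(p)}.\tag{2}$$
For square $B$ and $\delta=0$, this equals $\|B^{-1}\sigma\|/\alpha$.

**Lemma 1.** *If $\alpha s_{\min}(B)\le\delta$, there are an initial state and a constant disturbance for which no admissible control reaches the origin. Otherwise, for each $\sigma_0$ there is a constant disturbance under which no admissible control reaches it before $T_B(\sigma_0)$.*

*Proof.* For a unit vector $p$ and $f\equiv\delta p$, every admissible control gives $p^T\dot\sigma\ge-H_B(p)$. In the first case, choose $p$ with $H_B(p)\le0$ and take $\sigma_0=p$. In the second, choose a maximizer in (2) and integrate. ∎

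The bound applies even to a controller that knows $B$ and $f$ in advance. Theorem 2 below, with $N=1$, shows that $T_B$ is exactly the infimum of the times that can be guaranteed when $B$ is known.

We now recall the results to be improved. Theorem 1 of [1] concerns $u=K\,{\rm sign}(\sigma)$. If $P>0$ is diagonal and $\omega,\mu>0$ satisfy $\omega\mu>\delta^2$ and
$$K^TB^TP+PBK+\omega I_n+\mu P^2<0,\tag{3}$$
it gives $T_r(\sigma_0)\le 2\mu\sum_jP_{jj}|\sigma_{0j}|/(\omega\mu-\delta^2)$.

Theorem 2 of [1] concerns $u=K\sigma/\|\sigma\|$. If $P>0$ and $\omega,\mu,\rho>0$ satisfy
$$K^TB^TP+PBK+\mu^{-1}\delta^2I_n+\mu P^2+W<0,\qquad \omega W>\rho P+\rho^{-1}I_n,\tag{4}$$
it gives $T_r(\sigma_0)\le\omega(\sigma_0^TP\sigma_0)^{1/2}$.

For robust design, (3) or (4) is imposed at every vertex. Both laws have amplitude at least $\|K\|$. For VSC, this holds because the mean of $\|Ks\|^2$ over $s\in\{\pm1\}^n$ is ${\rm tr}(K^TK)$.

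Our aim is to replace these estimates by (2).

## III. Unit Vector Control (UVC) Design

Fix integers $\kappa\ge4$ and $k\ge240\kappa^3n^2$, and put
$$a=40\kappa^2\sqrt n,\qquad r=200\kappa n^2k,\qquad \eta=\frac{240\kappa^2n^2}{k}\le\frac1\kappa .$$
The Lyapunov function is
$$v(\sigma)=\|\sigma\|e^{\Psi(\sigma)},\qquad 
\Psi(\sigma)=\frac ak\sum_{j=1}^n\sin^2\!\Big(\frac{\pi k\sigma_j}{2\|\sigma\|_r}\Big),\tag{5}$$
with $v(0)=0$. It is even and homogeneous of degree one. Since $r$ is even, it is smooth away from the origin. The definition and Euler's identity give
$$0\le\Psi\le\eta/6,\qquad \nabla v(\sigma)^Tx=e^{\Psi(\sigma)}\ge1.\tag{6}$$

Its main property is that a path descending $v$ at a definite angle can hardly turn.

**Lemma 2.** *Let $\sigma:[0,t_1]\to\mathbb R^n\setminus\{0\}$ be absolutely continuous and satisfy, almost everywhere,*
$$\nabla v(\sigma)^T\dot\sigma\le-\kappa^{-1}\|\nabla v(\sigma)\|\,\|\dot\sigma\|.\tag{7}$$
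*Then $\|x(t_1)-x(0)\|\le\eta$.*

*Proof.* Introduce
$$z=\frac{\sigma}{\|\sigma\|_r},\qquad y=kz,\qquad E(y)=\sum_j\sin^2\frac{\pi y_j}{2},$$
together with the constants
$$\theta=\frac1{40\kappa\sqrt n},\qquad \beta=20\theta^2=\frac1{2a\sqrt n}.$$
We first show that $E$ decreases when $y$ is away from the lattice $\mathbb Z^n$.

Let $g=\nabla E(y)$, so that $g_j=(\pi/2)\sin\pi y_j$. Let $\zeta$ be the gradient of $\|\sigma\|_r$, so that $\zeta_j=z_j^{r-1}$ and $\|\zeta\|\le1$. Differentiation gives
$$\|\sigma\|_r\nabla\Psi=a\big(g-(z^Tg)\zeta\big).\tag{8}$$
Since $k$ is an integer and $|z_j|\le1$, we have $|g_j|\le5k(1-|z_j|)$. Moreover, $(1-t)t^{r-1}\le1/r$ on $[0,1]$. Hence $|g^T\zeta|\le5kn/r=\theta/\sqrt n$. Multiplying (8) by $g^T$ and using $\|z\|\le\sqrt n$ yields
$$\|\sigma\|_r\|\nabla\Psi\|\ge a(\|g\|-\theta).$$

Suppose that ${\rm dist}(y,\mathbb Z^n)>\theta$. Then $\|g\|\ge\pi\,{\rm dist}(y,\mathbb Z^n)\ge3\theta$, so $\|\sigma\|_r\|\nabla\Psi\|\ge2a\theta=2\kappa$. The two terms of $\nabla v/v=\sigma/\|\sigma\|^2+\nabla\Psi$ are orthogonal. Therefore (7) and $\|\sigma\|_r\le\|\sigma\|$ imply
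$$\dot\Psi\le\frac{\|\dot\sigma\|}{\|\sigma\|}-\frac{\|\nabla\Psi\|\|\dot\sigma\|}{\kappa}\le-\frac{\|\dot\sigma\|}{\|\sigma\|_r}.$$
Also, $\dot z=(\dot\sigma-z\zeta^T\dot\sigma)/\|\sigma\|_r$ has norm at most $2\sqrt n\|\dot\sigma\|/\|\sigma\|_r$. Since $\Psi=(a/k)E$, we obtain
$$\dot E\le-\beta\|\dot y\|\qquad\text{when }{\rm dist}(y,\mathbb Z^n)>\theta.\tag{9}$$

Now consider the closed balls of radius $\theta$ centered at the lattice points. Any two are at least $1/2$ apart. Their centers are critical points of $E$, whose Hessian has norm at most $\pi^2/2$. Thus $E$ varies by at most $5\theta^2=\beta/4$ in each ball.

Delete the part of the path between its first visit to a ball and its last visit to that same ball. Repeat this on the subsequent part of the path. No ball is used twice and the path is bounded, so the number $J$ of deletions is finite. If the remaining arcs have total length $R$, then $J\le2R+1$. Inequality (9) holds on these arcs and $0\le E\le n$, so
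$$-n\le-\beta R+J\beta/4\le-\beta R/2+\beta/4 .$$
It follows that $R\le2n/\beta+1/2$. Since $\theta\le1/40$,
$$\|y(t_1)-y(0)\|\le R+2\theta J\le 3n/\beta=240\kappa^2n^2 .$$
Thus $\|z(t_1)-z(0)\|\le\eta$. Finally, $\|z\|\ge1$, so $x$ is the projection of $z$ onto the Euclidean unit ball, and this projection is nonexpansive. ∎

We shall use laws $u=U(\nabla v(\sigma))$, where $U:\mathbb R^n\setminus\{0\}\to\mathbb R^m$ is continuous, odd, positively homogeneous of degree zero, and of norm $\alpha$. Define
$$H_U(p)=-\max_{i\in\mathbb K}p^TB_iU(p)-\delta\|p\|,\qquad T_U(\sigma)=\max_{p\ne0}\frac{p^T\sigma}{H_U(p)}.$$
The next lemma allows an implementation error $d$, which is needed in Section IV.

**Lemma 3.** *Suppose that $H_U(p)\ge h\|p\|$ for some $h>0$, and that $\kappa\ge4M/h$. For $\sigma\neq0$, let*
$$u=U(\nabla v(\sigma))+d(t),\qquad\|d(t)\|\le\eta\alpha.\tag{10}$$
*Then, for every admissible $f$ and measurable $B(t)\in\mathbb B$, the origin is globally finite-time stable and*
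$$T_r(\sigma_0)\le(1+\kappa\eta)T_U(\sigma_0)\le2\|\sigma_0\|/h.\tag{11}$$
*Before reaching, $\|x(t)-x_0\|\le\eta$ and $\|\sigma(t)\|\le2\|\sigma_0\|$.*

*Proof.* Put $p=\nabla v(\sigma)$ and $\tau=\kappa\eta/4\le1/4$. Since $\eta M/h\le\tau$, for $\sigma\ne0$ we have
$$\dot v\le-H_U(p)+\eta M\|p\|\le-(1-\tau)H_U(p).$$
This proves Lyapunov stability, invariance of the origin and the bound on $\|\sigma(t)\|$. It also gives $\dot v\le-h\|p\|/2$. Since $\|\dot\sigma\|\le2M$, condition (7) holds, and Lemma 2 gives $\|x-x_0\|\le\eta$.

The function $T_U$ is a norm with $\|\sigma\|/M\le T_U(\sigma)\le\|\sigma\|/h$. Hence
$$T_U(x)\le T_U(x_0)+\eta/h\le(1+\tau)T_U(x_0).$$
By (6), $H_U(p)\ge p^Tx/T_U(x)\ge1/T_U(x)$. Therefore
$$\dot v\le-\frac{1-\tau}{(1+\tau)T_U(x_0)}.$$
Integrating, and using $\eta\le\tau$, gives
$$T_r(\sigma_0)\le e^{\tau/6}\,\frac{1+\tau}{1-\tau}\,T_U(\sigma_0).$$
The factor on the right is convex in $\tau$, equals $1$ at $0$ and is below $2$ at $1/4$. It is therefore at most $1+4\tau$. ∎

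**Optimality for each plant:** The design condition is the following LMI in the single variable $Y\in\mathbb R^{m\times n}$:
$$\begin{bmatrix}B_iY+Y^TB_i^T+I_n&(\delta/\alpha)Y^T\\(\delta/\alpha)Y&-I_m\end{bmatrix}<0,\qquad i\in\mathbb K.\tag{12}$$
Every solution has rank $n$. Let the columns of $Q\in\mathbb R^{m\times n}$ be an orthonormal basis of its range, with $Q=I_n$ if $m=n$. Then $T_{BQ}$ is the lower bound of Lemma 1 for controls in this range. For square plants, it is the bound $T_B$ for all controls.

**Theorem 1.** *Let $Y$ satisfy (12). There are an integer $\kappa$ and a constant $C$, depending only on $\mathbb B,\alpha,\delta,Y$, such that for every integer $k\ge240\kappa^3n^2$ the law*
$$u=\alpha\,\frac{Y\nabla v(\sigma)}{\|Y\nabla v(\sigma)\|}\tag{13}$$
*makes the origin globally finite-time stable for all admissible disturbances. For every constant $B\in\mathbb B$, every $\sigma_0$, and every admissible $f$ with Lipschitz constant $\ell$,*
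$$T_r(\sigma_0)\le\Big(1+C\,\frac{1+\ell\|\sigma_0\|}{k}\Big)\,T_{BQ}(\sigma_0).\tag{14}$$
*The same holds with an added error $d$ as in (10) that lies in the range of $Y$.*

*Proof.* Replacing $(B,Y)$ by $(BQ,Q^TY)$, we may assume $m=n$. Let $\sigma_0\ne0$. A Schur complement in (12), convexity in $B$ and the arithmetic-geometric mean inequality give $\gamma>0$ such that
$$\alpha e^TBYe+\delta\|e\|\|Ye\|\le-\gamma\|e\|^2\qquad(e\in\mathbb R^n,\ B\in\mathbb B).\tag{15}$$
Thus $U(p)=\alpha Yp/\|Yp\|$ satisfies $H_U(p)\ge h\|p\|$ with $h=\gamma/\|Y\|$. Take $\kappa=\lceil4M/h\rceil$. Lemma 3 applies and proves stability. Since $H_B\ge H_U$, we also have $\|B^{-1}\|\le\alpha/(\delta+h)$.

From now on, $C$ denotes constants that depend only on $\mathbb B,\alpha,\delta,Y$. By (6) and (8),
$$1\le\|\nabla v\|\le C\qquad\text{uniformly in }k.$$

*Step 1: the control that moves along the ray.* For $\|f\|\le\delta$, set $G_f(q)=\alpha BYq+\|Yq\|f$. By (15),
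$$(q-q')^T\big(G_f(q)-G_f(q')\big)\le-\gamma\|q-q'\|^2.\tag{16}$$
A continuous strongly monotone map of a Euclidean space into itself is a bijection [14]. Apply this on $x_0^\perp$ to the orthogonal projection of $\xi\mapsto-G_f(x_0+\xi)$. There is then a unique $q=q(f)$ such that $q^Tx_0=1$ and $G_f(q)$ is a multiple of $x_0$. With $u_*=U(q)$, this reads
$$Bu_*+f=-c\,x_0\tag{17}$$
for a scalar $c$. Multiplication by $q^T$ gives $h\|q\|\le c\le M$. Hence $1\le\|q\|\le M/h$.

For $q=q(f)$ and $q'=q(f')$, the difference $q-q'$ is orthogonal to both $G_f(q)$ and $G_{f'}(q')$. So (16) gives
$$\gamma\|q-q'\|\le\|Yq'\|\,\|f-f'\|.$$
Consequently, $q$ and $u_*$ are Lipschitz in $f$ with constant $C$.

*Step 2: the speed $c$ is at least the optimal one.* Set $\lambda=-u_*^TB^{-1}x_0$. By (17),
$$c\lambda=\alpha^2+u_*^TB^{-1}f\ge\frac{\alpha^2h}{\delta+h},$$
so $\lambda\ge1/C$. The vector $w=-B^{-T}u_*/\lambda$ is therefore bounded by $C$ and Lipschitz in $f$ with constant $C$. It satisfies $w^Tx_0=1$ and $-w^TBu_*=\alpha\|B^Tw\|$. From (17) and (2),
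$$c=\alpha\|B^Tw\|-w^Tf\ge H_B(w)\ge\frac1{T_B(x_0)}.\tag{18}$$

*Step 3: the applied control is close to $u_*$ in mean square.* Evaluate $q,u_*,c,\lambda,w$ at $f(t)$. All integrals below are over $[0,T_r]$, whose length is at most $2\|\sigma_0\|/h$. Put
$$D=\eta\|\sigma_0\|(1+\ell\|\sigma_0\|).$$
Since $\dot q^Tx_0=0$, Lemma 3 gives
$$|\dot q^T\sigma|=\|\sigma\|\,|\dot q^T(x-x_0)|\le C\ell\eta\|\sigma_0\|.$$
The same estimate holds for $w$. Integration by parts yields
$$\Big|\int q^T\dot\sigma\,dt+\|\sigma_0\|\Big|\le CD,\qquad\Big|\int w^T\dot\sigma\,dt+\|\sigma_0\|\Big|\le CD.\tag{19}$$

Let $p=\nabla v(\sigma)$ and $e=p-q$. We have $G_f(p)=\|Yp\|(\dot\sigma-Bd)$ and $G_f(q)=-c\|Yq\|x_0$. Thus (16) becomes
$$\frac{\gamma\|e\|^2}{\|Yp\|}\le-e^T\dot\sigma+e^TBd-c\,\frac{\|Yq\|}{\|Yp\|}\,e^Tx_0 .$$
By (6), $e^Tx_0=p^T(x_0-x)+\exp(\Psi)-1$, which has magnitude at most $C\eta$. The last two terms on the right are therefore at most $C\eta$.

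For the first term, combine $\int p^T\dot\sigma\,dt=-v(\sigma_0)$ with (19) and $v(\sigma_0)-\|\sigma_0\|\le\eta\|\sigma_0\|$. This gives $\int\|e\|^2dt\le CD$. Since $\|Yq\|\ge s_{\min}(Y)$, we have $\|U(p)-U(q)\|\le C\|e\|$, and so
$$\int\|U(p)-u_*\|^2dt\le CD.\tag{20}$$

*Step 4: the reaching time.* By (17), $\dot\sigma=-cx_0+B(U(p)-u_*)+Bd$. Both $U(p)$ and $u_*$ have norm $\alpha$, and $B^Tw=-u_*/\lambda$. Hence
$$w^T\dot\sigma=-c+\frac{\|U(p)-u_*\|^2}{2\lambda}+w^TBd .$$
Integrating and using (18)–(20), we obtain
$$\frac{T_r}{T_B(x_0)}\le\int c\,dt\le\|\sigma_0\|+CD.\tag{21}$$
Since $\eta\le C/k$, this is (14). ∎

**Comparison with [1]:** Suppose that (3) or (4) holds at the vertices, and let $\alpha\ge\|K\|$. In particular, $\alpha$ may be the amplitude of the corresponding law of [1]. In both cases,
$$K^TB_i^TP+PB_iK+\mu^{-1}\delta^2I_n+\mu P^2<0 .$$
Multiply on both sides by $P^{-1}$, divide by $\mu$, and set $Y=KP^{-1}/\mu$. Since $Y^TY\le\alpha^2\mu^{-2}P^{-2}$, inequality (12) follows. The law (13) then has the form $u=K\varphi(\sigma)$ with the original gain $K$.

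Up to the factor $1+\kappa\eta$, this law also retains the estimates of [1] for all measurable disturbances. To see this, put $s=P^{-1}p$, so that $-p^TB_iU(p)\ge-p^TB_iKs/\|s\|$.

- Under (3), this gives $H_U(p)\ge(\omega-\delta^2/\mu)\|s\|/2$, while $p^T\sigma\le\|s\|\sum_jP_{jj}|\sigma_j|$.
- Under (4), it gives $H_U(p)\ge(s^TPs)^{1/2}/\omega$, while $p^T\sigma\le(s^TPs)^{1/2}(\sigma^TP\sigma)^{1/2}$.

In either case, $T_U$ is at most the estimate of [1], and (11) applies.

**Remark 1.** Let $m=n$ and let $f$ be constant. By the equality in (18), every admissible control gives $w^T\dot\sigma\ge-c$ and needs time at least $\|\sigma_0\|/c$. By (21), the law (13) needs at most $(1+C/k)\|\sigma_0\|/c$. It is thus nearly optimal for each pair $(B,f)$ without knowing either.

**Remark 2.** For $m>n$, the restriction to the range of $Y$ cannot simply be removed. Take $n=1$, $\delta=0$, $B_1=[1\;\,0]$ and $B_2=[0\;\,1]$, for which (12) is feasible. A stabilizing law that is continuous for $\sigma>0$ has reaching times $\int_0^{\sigma_0}d\sigma/|u_i(\sigma)|$ for $i=1,2$. Since $1/|u_1|+1/|u_2|\ge2\sqrt2/\alpha$, one of them is at least $\sqrt2\,T_{B_i}(\sigma_0)$.

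**The cost of accuracy:** Differentiating (8) shows that the derivative of (13) is $O(k)$ on $\|\sigma\|\ge1/2$. For $\delta=0$, a relative error $\varepsilon$ is therefore obtained with slope $O(1/\varepsilon)$. This order is necessary.

**Proposition 1.** *Let $m=n$, $\delta=0$ and $\|\sigma_0\|=1$. Suppose that $B_1,B_2$ are invertible and that the vectors $u_i=-\alpha B_i^{-1}\sigma_0/\|B_i^{-1}\sigma_0\|$ satisfy $\|u_1-u_2\|=4\chi\alpha>0$. If an admissible memoryless law has Lipschitz constant $\Lambda>0$ on $\|\sigma-\sigma_0\|\le1/2$, then for $i=1$ or $i=2$ the plant $B_i$ has*
$$T_r(\sigma_0)-T_{B_i}(\sigma_0)\ge\frac{\chi^2}{2M}\min\Big\{\frac12,\frac{\chi\alpha}{\Lambda}\Big\}.$$

*Proof.* Choose $i$ with $\|u(\sigma_0)-u_i\|\ge2\chi\alpha$. Then $\|u-u_i\|\ge\chi\alpha$ up to the time $t_0=M^{-1}\min\{1/2,\chi\alpha/\Lambda\}<T_r$. If $T_r$ is finite, then $\int_0^{T_r}u\,dt=-B_i^{-1}\sigma_0=T_{B_i}(\sigma_0)u_i$. Therefore
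$$\alpha^2(T_r-T_{B_i})=\int_0^{T_r}(\alpha^2-u_i^Tu)\,dt\ge\frac12\int_0^{T_r}\|u-u_i\|^2dt\ge\frac{\chi^2\alpha^2t_0}{2}.\qquad∎$$

**Optimality for the worst plant:** We now drop (12). Let $b(p)$ be the point of least norm in ${\rm co}\{B_i^Tp\}_{i\in\mathbb K}$. Put
$$h=\alpha\min_{B\in\mathbb B}s_{\min}(B)-\delta$$
and, when $h>0$, define $T_{\mathbb B}(\sigma)=\max_{B\in\mathbb B}T_B(\sigma)$.

**Theorem 2.** *An admissible controller that reaches the origin for all $B\in\mathbb B$, all admissible disturbances and all initial states exists if and only if $h>0$. In that case, no controller guarantees a time smaller than $T_{\mathbb B}(\sigma_0)$. For integers $\kappa\ge4M/h$ and $k\ge240\kappa^3n^2$, the law*
$$u=-\alpha\,\frac{b(\nabla v(\sigma))}{\|b(\nabla v(\sigma))\|}\tag{22}$$
*makes the origin globally finite-time stable, with*
$$T_r(\sigma_0)\le\Big(1+\frac{240\kappa^3n^2}{k}\Big)T_{\mathbb B}(\sigma_0)\tag{23}$$
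*for all $\sigma_0$, all admissible $f$ and all measurable $B(t)\in\mathbb B$. The same holds with an added error $d$ as in (10).*

*Proof.* Necessity and the lower bound follow from Lemma 1. Let $h>0$. The least-norm point is unique, depends continuously on $p$, and is nonzero for $p\ne0$. It is also odd and homogeneous in $p$. Hence $U=-\alpha b/\|b\|$ has the properties required in Lemma 3.

The projection inequality gives $\min_i(B_i^Tp)^Tb(p)=\|b(p)\|^2$. Consequently,
$$H_U(p)=\alpha\|b(p)\|-\delta\|p\|=\min_{B\in\mathbb B}H_B(p)\ge h\|p\|.$$
Thus $T_U=T_{\mathbb B}$, and (11) gives (23). ∎

**Remark 3.** For $\delta=0$, the condition $h>0$ is just the standing rank assumption of [1]. Given a positive lower bound on $h$, evaluating (22) requires only formula (8) and one convex quadratic program in $N$ variables. The function $T_{\mathbb B}$ is never computed. This matters because even deciding whether a polytope of square matrices contains a singular one is NP-hard [15].

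## IV. Variable Structure Control (VSC) Design

We now realize both designs by relays acting on linear switching functions,
$$u=K\,{\rm sign}(S\sigma),\qquad K\in\mathbb R^{m\times L},\quad S\in\mathbb R^{L\times n}.\tag{24}$$
The VSC law of [1] is the case $L=n$, $S=I_n$.

**Theorem 3.** *Under the hypotheses of Theorem 1, or those of Theorem 2 with $h>0$, fix $\kappa$ and $k$ as in that theorem. There are $L,K,S$ such that (24) satisfies $\|u\|\le\alpha$ and makes the origin globally finite-time stable. It obeys (14) or (23), respectively, for the same plants, disturbances and initial states.*

*Proof.* We first show that, for every continuous odd map $F$ from the unit sphere to $\mathbb R^m$ and every $\nu>0$, there are $K,S$ with
$$\|Ks-F(x)\|\le\nu\qquad\text{for all }\|x\|=1,\ s\in{\rm Sign}(Sx).\tag{25}$$

By the Weierstrass theorem, $F$ is within $\nu/3$ of an odd polynomial map. By polarization, each component of this map is a linear combination of powers $(y^Tx)^j$ with $j$ odd and $\|y\|=1$.

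Let $\xi$ be a standard Gaussian vector and ${\rm He}_j$ the probabilists' Hermite polynomial. The conditional mean of ${\rm He}_j(y^T\xi)$ given $x^T\xi$ is $(y^Tx)^j{\rm He}_j(x^T\xi)$. Hence
$$\mathbb E\big[{\rm He}_j(y^T\xi)\,{\rm sign}(x^T\xi)\big]=\sqrt{2/\pi}\;{\rm He}_{j-1}(0)\,(y^Tx)^j,$$
where ${\rm He}_{j-1}(0)\ne0$ because $j$ is odd. On the sphere, the polynomial map therefore equals
$$\int_{\mathbb R^n}\Gamma(\xi)\,{\rm sign}(\xi^Tx)\,d\xi$$
for a bounded integrable function $\Gamma$. Restricting the integral to a large cube changes it by at most $\nu/3$.

Divide this cube into $L$ small cubes. Take their centers as the rows of $S$, and the integrals of $\Gamma$ over them as the columns of $K$. A small cube that does not meet $x^\perp$ contributes no error. The others lie in a slab about $x^\perp$, and their total volume tends to zero with the mesh, uniformly in $x$. For a fine mesh, they contribute at most $\nu/3$, whatever the values $s_l\in[-1,1]$. This proves (25).

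Let $u_0$ be the law (13) or (22). Apply (25) with $F=(1-\eta/2)u_0$ and $\nu=\eta\alpha/2$. For (13), do so inside the range of $Y$. Then
$$\|Ks\|\le\alpha,\qquad\|Ks-u_0(\sigma)\|\le\eta\alpha$$
for all $\sigma\ne0$ and $s\in{\rm Sign}(S\sigma)$. Every Filippov solution, including any sliding motion, thus satisfies (10). Theorems 1 and 2 give the conclusions. ∎

**Remark 4.** Additional relays are needed. Let $B=I_n$ and $\delta=0$, and suppose that $K\,{\rm sign}(\sigma)$ has amplitude at most $\alpha$. Then ${\rm tr}(K^TK)\le\alpha^2$, so some column of $K$ has norm at most $\alpha/\sqrt n$. Choose a unit $\sigma_0$ orthogonal to the other columns. Then $|\sigma_0^T\dot\sigma|\le\alpha/\sqrt n$, and $T_r(\sigma_0)\ge\sqrt n\,T_B(\sigma_0)$.

## V. Illustrative Examples

### A. Visual servoing

The first example of [1] has
$$B(\phi)=\begin{bmatrix}\cos\phi&\sin\phi\\-\sin\phi&\cos\phi\end{bmatrix},\qquad|\phi-\bar\phi|\le\bar\Delta.$$
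These rotations are enclosed in the polytope of matrices
$$B=\begin{bmatrix}c_1&c_2\\-c_2&c_1\end{bmatrix}B(\bar\phi),\qquad \cos\bar\Delta\le c_1\le1,\quad|c_2|\le\sin\bar\Delta .$$
For $\alpha\cos\bar\Delta>\delta$, formula (2) gives
$$T_{\mathbb B}(\sigma_0)=\frac{\|\sigma_0\|}{\alpha\cos\bar\Delta-\delta},\qquad T_{B(\phi)}(\sigma_0)=\frac{\|\sigma_0\|}{\alpha-\delta}.$$

Take $\bar\Delta=\pi/4$ and $\sigma_0=[1\;\,1]^T$, as in [1], and let $\alpha$ be the amplitude of each controller reported there. The last two columns below are the limits of (23) and (14) as $k\to\infty$. The last column is valid for every camera angle in the interval.

| Design in [1] | $\delta$ | $\alpha$ | Estimate in [1] | $T_{\mathbb B}$ | $T_{B(\phi)}$ |
|---|---|---|---|---|---|
| VSC | 0 | 9.283 | 0.4309 | 0.2154 | 0.1523 |
| VSC | 2 | 10.826 | 0.5860 | 0.2501 | 0.1602 |
| UVC | 0 | 5.324 | 0.3764 | 0.3756 | 0.2656 |
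| UVC | 2 | 6.920 | 0.4893 | 0.4889 | 0.2875 |

The UVC estimates almost equal $T_{\mathbb B}$, which accounts for the accuracy observed in [1] for this example. However, the matrix that attains $T_{\mathbb B}$ is not a rotation. On the physical plants, the limiting bound of Theorem 1 is lower by 29% and 41%, at the same amplitude.

This gap cannot be removed by choosing another gain for the standard UVC law. Let $\delta=0$ and $\|K\|\le\alpha$. Since
$$B(\bar\phi+\bar\Delta)+B(\bar\phi-\bar\Delta)=2\cos\bar\Delta\,B(\bar\phi),$$
one of the matrices $A=B(\bar\phi\pm\bar\Delta)K$ has trace at least $-2\alpha\cos\bar\Delta$. It then has an eigenvalue with real part at least $-\alpha\cos\bar\Delta$.

After the time change $dt=\|\sigma\|d\tau$, the reaching time is $J(\sigma_0)=\int_0^\infty\|e^{A\tau}\sigma_0\|d\tau$. If $J(\sigma)\le\vartheta\|\sigma\|$ for all $\sigma$, then $J$ is a norm satisfying $dJ/d\tau\le-J/\vartheta$. All eigenvalues of $A$ must then have real part at most $-1/\vartheta$, so $\vartheta\ge1/(\alpha\cos\bar\Delta)$.

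Every standard UVC law therefore loses a factor of at least $1/\cos\bar\Delta$ for some angle and initial state. This factor is unbounded as $\bar\Delta\to\pi/2$. In contrast, (12) holds for every $\bar\Delta<\pi/2$ with $Y=-B(\bar\phi)^T/\cos\bar\Delta$, so Theorem 1 gives a factor arbitrarily close to one.

### B. A polytope outside the LMI designs

Let $\delta=0$ and
$$B_1=\begin{bmatrix}9&0\\0&1\end{bmatrix},\quad B_2=\begin{bmatrix}1&0\\0&9\end{bmatrix},\quad B_3=\begin{bmatrix}1&4\\0&1\end{bmatrix},\quad B_4=\begin{bmatrix}1&0\\-4&1\end{bmatrix}.$$
Every convex combination has diagonal entries at least one and off-diagonal entries with nonpositive product. Its determinant is at least one, so $h>0$. Theorem 2 and its relay version apply.

On the other hand, the vectors $p_1=[1\;\,3]^T$, $p_2=[3\;\,{-1}]^T$, $p_3=\sqrt6\,[1\;\,{-2}]^T$ and $p_4=\sqrt6\,[2\;\,1]^T$ satisfy $\sum_ip_ip_i^TB_i=0$. Hence $\sum_ip_i^TB_iYp_i=0$ for every $Y$, and the inequalities $B_iY+Y^TB_i^T<0$ have no common solution. The VSC and UVC design LMIs of [1] and [3] all imply these inequalities, so they are infeasible here.

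## VI. Conclusions

A corrugated Lyapunov function allows memoryless laws to approach the true minimum reaching time. The worst-case minimum can be approached whenever robust reaching is possible. For constant square plants satisfying (12), and in particular under the conditions of [1], one law approaches the minimum of every plant, uniformly for bounded $\ell\|\sigma_0\|$.

The constants in (5) were chosen to simplify the proofs and are large. Proposition 1 shows that some growth of the slope is unavoidable, and its effect under sampling and measurement noise has not been studied here. It also remains to bound the number of relays in Theorem 3, and to decide whether Theorem 1 has an analogue without (12) or without dependence on $\ell$.
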